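\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\m}{\mathbf{m}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Algorithmic statistics and prediction\\ with optimal accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experiment has produced an $n$-bit string $x$. Which strings should we
expect from its next run? Milovanov defined two hierarchies of
$d$-neighborhoods of $x$, one through good explanations of $x$ and one through
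a priori probability, and proved that they agree up to a shift of $d$ by
$O(\log n)$. We improve this theorem in two ways.

First, we find the optimal shift: it is $\log n\pm O(\log\log n)$, for both
inclusions (Theorems~\ref{plain} and~\ref{lower}).

Second, if explanations are measured by prefix complexity, the length can be
removed from the bound. One shift becomes constant and the other is at most
$(1+o(1))\log(d+I(x))$, where $I(x)$ is the information about $x$ in the
halting problem (Theorem~\ref{prefix}). No function of $d$ alone suffices.

For restricted families of models and $l$ examples, the optimal shift in the
prefix version turns out to be about $2\log(nl)$ (Theorem~\ref{restricted}).
The proof also answers the open question of Milovanov's paper.
\end{abstract}

\section{Introduction and notation}

By a \emph{model} we mean a non-empty subset of $\B^n$, the set of $n$-bit
strings, for some $n$. Algorithmic statistics regards a model $A\ni x$ as a
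good explanation of $x$ if describing $A$, and then the position of $x$ in $A$,
is nearly the shortest way to describe $x$. See \cite{VS} for a survey.

We write $C$ for plain Kolmogorov complexity, $K$ for prefix complexity and
$\m$ for the discrete a priori probability. Logarithms are binary, and
$\asymp$ is equality up to a constant factor. We use the following standard
facts \cite{LV,SUV}. Every non-negative lower semicomputable function with a
finite sum is $O(\m)$, and $K=-\log\m+O(1)$; both statements have versions with
a condition or an oracle. Further,
$$
C(u)-O(1)\le K(u)\le C(u)+\log C(u)+O(\log\log C(u)).
$$
Finally, $K(u,v)=K(u)+K(v\cnd u,K(u))+O(1)$ (symmetry of information). A model
$A\subset\B^n$ determines $n$, so the last equality gives
\begin{equation}\label{cond}
\m(A)\asymp \m(n)\,\m_n(A),\qquad\text{where }\ \m_n(A)=\m(A\cnd n,K(n)).
\end{equation}

The quality of a model $A\ni x$ is measured by its \emph{optimality
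deficiency}. It has a plain and a prefix version:
$$
\delta(x,A)=C(A)+\log|A|-C(x),\qquad \delta_K(x,A)=K(A)+\log|A|-K(x).
$$
We also need the \emph{information about $x$ in the halting problem},
$$
I(x)=\max\{0,\,K(x)-K^{\mathbf{0}'}(x)\}.
$$
It is at most $n+O(\log n)$ for $x\in\B^n$, and it is usually far smaller. The
strings with $I(x)>r$ have total a priori probability $O(2^{-r})$, so any fixed
probabilistic machine without input produces such a string with probability
$O(2^{-r})$.

Milovanov \cite{M} compared prediction by models of small deficiency with
Bayesian prediction under the prior $\m$. His main result
\cite[Theorem~3]{M} says that they agree with accuracy $O(\log n)$. The
constant is not specified, and the prior is cut off at complexity $4n$. The
proof develops a lemma of Vereshchagin and Vit\'anyi \cite{VV10}: if a string
has many models, one of them is simple. We know of no later improvement of this
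accuracy; the subsequent paper \cite{M20} treats a different problem, the
prediction of the next bit of a sequence. Another descendant of \cite{VV10} is
the theorem of Epstein and Levin \cite{EL}. It compares the a priori
probability of a finite set with that of its simplest element, and its error
term is the information about this set in the halting problem. In our bound
only the information about the data string appears, and it appears under a
logarithm.

In Section~\ref{sec:main} we determine the accuracy of Milovanov's theorem up
to $O(\log\log n)$ and prove a version that does not depend on $n$. Instead of
selecting one of the given models, we assemble a new one from pieces of many.
In Section~\ref{sec:restricted} we treat restricted families of models and
several examples. There assembling is not possible, and the optimal error is
twice as large already for one example. None of our results needs a cutoff of
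the prior.

\section{Prediction Hierarchy}\label{sec:main}

\subsection{Algorithmic prediction}

The first way to predict is to expect every string that shares a good model
with~$x$. Throughout, $d$ is a real number and $n\ge4$.

\begin{definition}
The \emph{algorithmic $d$-neighborhood} of $x$ \cite{M} is the union of the
models $A\ni x$ with $\delta(x,A)\le d$. With $\delta_K$ in place of $\delta$
we get the \emph{prefix $d$-neighborhood} of $x$.
\end{definition}

With accuracy $O(\log n)$ these two notions are the same. With our accuracy
they differ, so we treat both.

\subsection{Probabilistic prediction}

The second way is Bayesian. A model $A$ is drawn with probability $\m(A)$, and
then a string is drawn uniformly from $A$. Put
$$
S(x,y)=\sum_{A\ni x,y}\frac{\m(A)}{|A|},\qquad S(x)=S(x,x),\qquad
p(y\cnd x)=\frac{S(x,y)}{S(x)}.
$$
Thus $p(y\cnd x)$ is the posterior probability of the event $y\in A$ after $x$
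is observed. We have $S(x)\asymp\m(x)$, since $S(x)$ is a lower semicomputable
semimeasure and contains the term $\m(\{x\})$.

\begin{definition}
The \emph{probabilistic $d$-neighborhood} of $x$ \cite{M} consists of the
strings $y$ with $p(y\cnd x)\ge2^{-d}$.
\end{definition}

Here are our main results.

\begin{theorem}\label{plain}
Let $x$ be an $n$-bit string and let $d$ be arbitrary.

\textup{(a)} The algorithmic $d$-neighborhood of $x$ lies in its probabilistic
$(d+\log n+O(\log\log n))$-neighborhood.

\textup{(b)} The probabilistic $d$-neighborhood of $x$ lies in its algorithmic
$(d+\log n+O(\log\log n))$-neighborhood.
\end{theorem}

\begin{theorem}\label{prefix}
Let $x$ be a string of any length, let $d\ge0$, and put $D=d+I(x)+4$.

\textup{(a)} The prefix $d$-neighborhood of $x$ lies in its probabilistic
$(d+O(1))$-neighborhood.

\textup{(b)} The probabilistic $d$-neighborhood of $x$ lies in its prefix
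$(d+\log D+O(\log\log D))$-neighborhood. The same holds with the length of $x$
in place of $D$.
\end{theorem}

For example, let $x$ be generated by the random process above. Outside an event
of probability $O(2^{-r})$, the error in Theorem~\ref{prefix} is at most
$(1+o(1))\log(d+r)$, however long and complex $x$ is.

\begin{remark}\label{cutoff}
In \cite{M} the sums $S$ run only over models of complexity at most $4n$. For
large $n$, Theorems~\ref{plain}, \ref{prefix} and~\ref{lower} hold with that
definition too. Indeed, the cutoff preserves $S(x)\asymp\m(x)$ and can only
decrease $S(x,y)$. And whenever we prove that a string belongs to a
probabilistic neighborhood, we use only models of complexity at most
$n+O(\log n)$.
\end{remark}

\subsection{The proof of Theorems~\ref{plain} and~\ref{prefix}}

\begin{proof}[Proof of \textup{(a)} in both theorems]
As in \cite{M}, one term of the sum is enough: for every model $A\ni x,y$ we
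have $-\log p(y\cnd x)\le\delta_K(x,A)+O(1)$. Take the model $A\ni x,y$ of
least deficiency (of the relevant kind). Comparison with $\B^n$ shows that its
complexity is at most $n+O(\log n)$. Theorem~\ref{prefix}(a) is immediate.
Theorem~\ref{plain}(a) follows because $K(A)\le C(A)+\log n+O(\log\log n)$ and
$K(x)\ge C(x)-O(1)$.
\end{proof}

For (b) we must replace the sum $S(x,y)$ by a single model. We cut the
enumeration of $\m$ into dyadic pieces, an idea that comes from the
construction of standard descriptions \cite{GTV,VV04,VS}.

Fix a computable sequence of pairs $(A_s,\epsilon_s)$, where $A_s$ is a model
and $\epsilon_s>0$ is rational, such that $\m(A)=\sum_{s:A_s=A}\epsilon_s$ for
every model $A$. Lay half-open intervals of lengths
$\epsilon_1,\epsilon_2,\dots$ one after another, starting at $0$. They fill an
interval $[0,\omega)$ with $\omega\le1$. Let $A(\tau)=A_s$ for $\tau$ in the
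$s$th interval. For an interval $J\subset[0,\omega)$ define the \emph{weight}
of a string $z$ in $J$ by
$$
w_J(z)=\int_J\frac{[z\in A(\tau)]}{|A(\tau)|}\,d\tau,
$$
where $[\,\cdot\,]$ is the indicator. Write $\|f\|=\sum_z f(z)$. Then $\|w_J\|$
is the length of $J$.

A \emph{dyadic interval of level $j$} is an interval
$[i2^{-j},(i+1)2^{-j})\subset[0,1)$. Call it \emph{admissible} if $i$ is even
and $(i+1)2^{-j}<\omega$. The admissible intervals can be enumerated, and for
each of them we can compute $w_J$ as a finite table of rationals. For
$\tau\in[0,\omega)$ let $\tau_j$ be $\tau$ rounded down to a multiple of
$2^{-j}$, and put
$$
U_j(\tau)=[\tau_{j-1},\tau_j).
$$
This interval is either empty or admissible of level $j$, and the intervals
$U_1(\tau),\dots,U_h(\tau)$ partition $[0,\tau_h)$.

Take $\tau$ close to $\omega$ and $h$ large. Then in one of these $h$ intervals
both $x$ and $y$ have weight at least about $S(x,y)/h$, and the strings of such
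weight form a model. To avoid the loss of the factor $h$, we amplify the
weights. A weight should be amplified if many similar weights came before it,
but the amplification should be small on average. The next lemma gives such a
rule. In its application, $a_j$ is the weight of a fixed string in $U_j(\tau)$,
and $u_j$ is its weight in the dyadic interval of level $j$ containing $\tau$.

\begin{lemma}\label{seq}
Let $h=2^g$ with $g\ge1$, and let $\lambda_1,\dots,\lambda_h$ be positive
integers with sum at most $2h$. To every sequence $a_1,\dots,a_h$ of
non-negative rationals one can assign functions
$\beta_1,\dots,\beta_h\colon\mathbb{Q}_{\ge0}\to\mathbb{Q}\cap[1,h]$, where
$\beta_j(u)$ is computed from $\lambda_1,\dots,\lambda_h$, $a_1,\dots,a_{j-1}$
and $u$ only, so that the following holds with absolute constants.

\textup{(i)} For every $t>0$, the sum of those $a_j$ for which
$a_j\beta_j(a_j)<t$ is $O(g^2t)$.

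\textup{(ii)} If $E\subset\{1,\dots,h\}$ and $u_j\ge a_{j+1}+\dots+a_h$ for all
$j\in E$, then $\sum_{j\in E}\lambda_j\beta_j(u_j)=O(hg^4)$.
\end{lemma}

\begin{proof}
Put $\pi_j=\lambda_1+\dots+\lambda_j$. The \emph{class} of a positive number
$u$ is the integer $\lfloor\log u\rfloor$. We say that class $k$ \emph{occurs}
at step $j$ if $a_j$ is positive and has class $k$. If $k$ has occurred before
step $j$, let $\ell_k(j)=\pi_j-\pi_i$, where $i$ is its last occurrence
before~$j$.

Each class $k$ has a counter, initially $1$. Let $N_k(j)$ be its value just
before step $j$, and let $N_k$ be its final value. Define
$$
b_j(k)=1+\sum_{k'\ge k}\frac{N_{k'}(j)}{\ell_{k'}(j)},
$$
where the sum is over the classes $k'$ that have occurred before step $j$. If
class $k$ occurs at step $j$, its counter is multiplied by $1+1/b_j(k)$. The
other counters do not change. Put $\beta_j(0)=1$ and
$\beta_j(u)=\min\{h,b_j(\lfloor\log u\rfloor)\}$ for $u>0$.

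After the first occurrence of $k$ its counter is at most $2$. A repeated
occurrence at step $j$ increases it by $N_k(j)/b_j(k)\le\ell_k(j)$. These
bounds telescope, so $N_k\le2h+2$.

\emph{Proof of} (i). The terms $a_j\le t/h$ contribute at most $t$ in total.
Every other term of the sum lies in $(t/h,t)$ and has $\beta_j(a_j)<h$. So it
belongs to one of at most $g+1$ classes $k$, and $a_j<t/b_j(k)$. Since
$\xi\le\log(1+\xi)$ for $\xi\in[0,1]$, the sum of $1/b_j(k)$ over all
occurrences $j$ of $k$ is at most $\log N_k\le g+2$. This proves (i).

\emph{The sum of the counters.} We claim that
\begin{equation}\label{counters}
\sum_{k\text{ occurs}}N_k=O(hg^3).
\end{equation}
The initial values and the first occurrences contribute at most $2h$. Now
consider the steps $j$ with a repeated occurrence, and let $k_j$ be the class
of $a_j$. Let $N$ and $\ell$ be the powers of two such that
$$
N\le N_{k_j}(j)<2N,\qquad \ell\le\ell_{k_j}(j)<2\ell.
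$$
Group these steps according to the triple $(N,\ell,\lfloor\pi_j/\ell\rfloor)$.

Let $j,j'$ be in one group (possibly $j=j'$), and let $i'$ be the last
occurrence of $k_{j'}$ before $j'$. We have $|\pi_j-\pi_{j'}|<\ell$ and
$\ell\le\pi_{j'}-\pi_{i'}<2\ell$. Hence
$$
0<\pi_j-\pi_{i'}<3\ell,
$$
and in particular $i'<j$. This has two consequences. First, different steps of
a group have different classes, since $j<j'$ and $k_j=k_{j'}$ would give
$i'\ge j$. Second, $\ell_{k_{j'}}(j)<3\ell$ and $N_{k_{j'}}(j)\ge N$, since the
counter of $k_{j'}$ took the value $N_{k_{j'}}(j')$ already at step $i'$.

Therefore, if $k_j$ is the $r$th largest class in its group, then
$b_j(k_j)\ge rN/(3\ell)$, and step $j$ increases the counter by at most
$6\ell/r$. The whole group contributes $O(\ell g)$. For given $N$ and $\ell$
there are $O(h/\ell)$ groups, and there are $O(g^2)$ pairs $(N,\ell)$. This
proves~\eqref{counters}.

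\emph{Proof of} (ii). Let $E_k$ be the set of $j\in E$ such that $k$ has
occurred before step $j$ and $0<u_j<2^{k+1}$. By the definition of $\beta_j$,
$$
\sum_{j\in E}\lambda_j\beta_j(u_j)\le
2h+\sum_{k\text{ occurs}}N_k\sum_{j\in E_k}\frac{\lambda_j}{\ell_k(j)}.
$$
If $j\in E_k$, then $a_{j+1}+\dots+a_h<2^{k+1}$, so $k$ occurs at most once
after step~$j$. Hence its last occurrence $i$ before $j$ is one of its last
three occurrences in the whole sequence. For each of these $i$,
$$
\sum_{j>i}\frac{\lambda_j}{\pi_j-\pi_i}\le1+\frac12+\dots+\frac1{2h}=O(g).
$$
Together with \eqref{counters} this gives (ii).
\end{proof}

Part (ii) bounds the amplification on average over the levels. For plain
complexity we need a bound at every level. We get it by adjusting the
$\lambda_j$ with the multiplicative weights method (see \cite{AHK}).

\begin{lemma}\label{amp}
Given $h=2^g$ with $g\ge1$ and an admissible interval $J$ of level at most $h$,
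one can compute a rational-valued function $v_J$ with $w_J\le v_J\le hw_J$, so
that the following holds.

\textup{(i)} For each $j\le h$, the sum of $\|v_J\|$ over the admissible $J$ of
level $j$ is $O(g^4)$.

\textup{(ii)} Let $\tau\in[0,\omega)$, let $z$ be a string and let $t>0$. The
sum of $w_J(z)$ over the non-empty $J\in\{U_1(\tau),\dots,U_h(\tau)\}$ with
$v_J(z)<t$ is $O(g^2t)$.
\end{lemma}

\begin{proof}
For levels $j\le g$ put $v_J=w_J$. These levels satisfy (i), and together they
contribute at most $gt$ in (ii).

Call the $h$ dyadic intervals of level $g$ \emph{blocks}. Each block $R$ that
meets $[0,\omega)$ gets its own numbers $\lambda_1,\dots,\lambda_h$, chosen
below. For $\tau\in R\cap[0,\omega)$ and a string $z$, let $\beta_j^{\tau,z}$
be the functions that Lemma~\ref{seq} assigns to these numbers and to the
sequence $a_j=w_{U_j(\tau)}(z)$. For $j>g$ the function $\beta_j^{\tau,z}$
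depends on $\tau$ only through $\tau_{j-1}$. For an admissible $J\subset R$ of
level $j>g$ we may therefore define
$$
v_J(z)=w_J(z)\,\beta_j^{\tau,z}(w_J(z)),
$$
where $\tau<\omega$ is any point of the dyadic interval of level $j-1$
containing~$J$. If $J=U_j(\tau)$, this very $\tau$ can be used, and then
$v_J(z)=a_j\beta_j^{\tau,z}(a_j)$. So (ii) follows from Lemma~\ref{seq}(i).

For $j>g$ let $c_j(R)$ be the sum of $\|v_J\|$ over the admissible $J\subset R$
of level $j$. For $j\le g$ let $c_j(R)=0$. Since $v_J\le hw_J$ and $R$ has
length $1/h$, we have $c_j(R)\le1$. Let $J_j(\tau)$ be the dyadic interval of
level $j$ containing $\tau$, and let $E(\tau)$ be the set of $j\in(g,h]$ for
which it is admissible. Writing the factor $w_J(z)$ of $v_J(z)$ as an integral,
we get
$$
\sum_j\lambda_jc_j(R)=\int_{R\cap[0,\omega)}\frac1{|A(\tau)|}
\sum_{z\in A(\tau)}\ \sum_{j\in E(\tau)}
\lambda_j\,\beta_j^{\tau,z}\bigl(w_{J_j(\tau)}(z)\bigr)\,d\tau.
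$$
The interval $J_j(\tau)$ contains the disjoint intervals
$U_{j+1}(\tau),\dots,U_h(\tau)$. So Lemma~\ref{seq}(ii) bounds the innermost
sum by $O(hg^4)$, and
\begin{equation}\label{block}
\sum_j\lambda_jc_j(R)=O(g^4).
\end{equation}

It remains to choose the $\lambda_j$. We go through the blocks from left to
right and keep numbers $\eta_1,\dots,\eta_h$, initially equal to $1$. Let $W$
be their current sum. For the current block $R$ we take
$\lambda_j=\lceil h\eta_j/W\rceil$; these are positive integers with sum at
most $2h$. After the block we multiply each $\eta_j$ by $1+c_j(R)$. This is
effective: if $R$ contains an admissible interval, all earlier blocks end
before $\omega$, so we know all their admissible subintervals.

By \eqref{block}, one block multiplies $W$ by at most $1+O(g^4)/h$. So in the
end $W\le h\,2^{O(g^4)}$. Since $c_j(R)\le1$, for every $j$ we obtain
$\sum_Rc_j(R)\le\log\eta_j\le\log W=O(g^4)$, which is (i).
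\end{proof}

Let $\omega_h$ be the largest multiple of $2^{-h}$ strictly less than $\omega$,
and put
$$
S_h(x,y)=\int_0^{\omega_h}\frac{[x,y\in A(\tau)]}{|A(\tau)|}\,d\tau.
$$
The same integral over $[0,\omega)$ equals $S(x,y)$. Therefore
\begin{equation}\label{tail}
S(x,y)-S_h(x,y)\le w_{[\omega_h,\omega)}(x)\le2^{-h}.
\end{equation}

\begin{corollary}\label{one}
Let $x,y\in\B^n$.

\textup{(i)} If $h=2^g$ with $g\ge1$ and $S_h(x,y)\ge S(x,y)/2$, then some
model $B\ni x,y$ satisfies
$$
K(B)+\log|B|\le-\log S(x,y)+\log h+8\log\log h+O(1).
$$

\textup{(ii)} The hypothesis of \textup{(i)} holds for some $h=O(n)$, and some
model $B\ni x,y$ satisfies
$$
C(B)+\log|B|\le-\log S(x,y)+O(\log\log n).
$$
\end{corollary}

\begin{proof}[Proof of the corollary]
(i) Consider all triples $(J,t,n')$, where $J$ is admissible of level at most
$h$, the number $t$ is an integer power of two, and $n'$ is a length. A triple
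defines the set
$$
B(J,t,n')=\{z\in\B^{n'}: v_J(z)\ge t\}.
$$
Call $t\,|B(J,t,n')|$ the \emph{mass} of the triple. For a fixed $J$ the masses
sum to at most $2\|v_J\|$. By Lemma~\ref{amp}(i), the total mass at each level
is at most $P=cg^4$, where $c$ is a positive integer constant. Give each set
the masses of its triples divided by $hPg^2$, and sum over all $g\ge1$. The
resulting function is lower semicomputable and has a finite sum. Hence for
every non-empty $B=B(J,t,n')$,
\begin{equation}\label{mass}
\m(B)=\Omega\bigl(t|B|/(hg^6)\bigr).
\end{equation}

Now let $J$ range over the non-empty intervals among
$U_1(\omega_h),\dots,U_h(\omega_h)$. They partition $[0,\omega_h)$, so
$$
S(x,y)/2\le S_h(x,y)\le\sum_J\min\{w_J(x),w_J(y)\}.
$$
Suppose that every such $J$ has $v_J(x)<t$ or $v_J(y)<t$. By
Lemma~\ref{amp}(ii), applied to $x$ and to $y$, the right side is then
$O(g^2t)$. This is false for a suitable power of two $t\le1$ with
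$t\asymp S(x,y)/g^2$. For this $t$ and some $J$, the set $B=B(J,t,n)$ contains
both $x$ and $y$. Now \eqref{mass} gives (i).

(ii) The term $A=\B^n$ shows that $S(x,y)\ge2^{-n-O(\log n)}$. By \eqref{tail},
some power of two $h=O(n)$ satisfies the hypothesis of (i). Take $B=B(J,t,n)$
as above. Let $j$ be the level of $J$ and put
$i=\lceil\log(P/(t|B|))\rceil\ge0$. Then
$$
i+\log|B|\le-\log S(x,y)+O(\log\log n),
$$
so it suffices to prove $C(B)\le i+O(\log\log n)$. We have two descriptions
of~$B$.

The first lists $g,j,t,n$ and the $j$-bit number of $J$. Since
$2^{-O(n)}\le t\le1$, it gives $C(B)\le j+c'\log n$ for a constant $c'$. If
$i\ge j+c'\log n$, we are done. Otherwise $|i-j|=O(\log n)$, because
$t|B|\le\|v_J\|\le h2^{-j}$ implies $i\ge j-g$.

In this case we use the second description. At most $2^i$ triples of level $j$
have mass at least $P2^{-i}$. Ours is among them, and they can be enumerated
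given $g,i,j$. Write $g$ and $i-j$ in a self-delimiting code, and then write
the number of our triple in this enumeration using exactly $i$ bits. The
decoder finds $i$ from the length of the last part, then $j$, and then $B$.
This description has length $i+O(\log\log n)$.
\end{proof}

\begin{proof}[Proof of \textup{(b)} in both theorems]
Let $p(y\cnd x)\ge2^{-d}$. Then
\begin{equation}\label{hyp}
-\log S(x,y)\le K(x)+d+O(1).
\end{equation}
Since $K(x)\le C(x)+\log n+O(\log\log n)$, the model from
Corollary~\ref{one}(ii) proves Theorem~\ref{plain}(b).
Corollary~\ref{one}(i) with $h=O(n)$ proves the last sentence of
Theorem~\ref{prefix}(b).

It remains to show that $h=O(D)$ is also enough. We use a known observation:
objects that receive their weight late have much information in common with the
halting problem (cf.\ \cite{EL,E}). The numbers $\omega_h$ are computable with
the oracle $\mathbf{0}'$. So the function
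$$
z\mapsto\sum_{h\ge1}2^{h/2}\,w_{[\omega_h,\omega)}(z)
$$
is lower semicomputable with this oracle. Its sum is at most
$\sum_h2^{-h/2}<\infty$. Hence its value at $x$ is
$O(2^{-K^{\mathbf{0}'}(x)})$, and
$$
w_{[\omega_h,\omega)}(x)=O\bigl(2^{-h/2+I(x)-K(x)}\bigr).
$$
Let $h$ be the least power of two above $2(d+I(x))+c$, where $c$ is a large
constant. By \eqref{tail} and \eqref{hyp} we have $S_h(x,y)\ge S(x,y)/2$.
Corollary~\ref{one}(i) now gives a model $B\ni x,y$ with
$\delta_K(x,B)\le d+\log D+O(\log\log D)$.
\end{proof}

\subsection{Lower bounds}

The coefficient $1$ of the logarithm cannot be lowered in any of the three
inclusions where it appears.

\begin{theorem}\label{lower}
There is a constant $c$ such that, for every sufficiently large $n$, each of
the following holds for some $x,y\in\B^n$.

\textup{(a)} For some $d$, the string $y$ is in the algorithmic
$d$-neighborhood of $x$ but not in its probabilistic
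$(d+\log n-c\log\log n)$-neighborhood.

\textup{(b)} The string $y$ is in the probabilistic $c$-neighborhood of $x$ but
not in its algorithmic $(\log n-c\log\log n)$-neighborhood.

\textup{(c)} The string $y$ is in the probabilistic $c$-neighborhood of $x$ but
not in its prefix $(\log n-c)$-neighborhood.
\end{theorem}

Parts (a) and (b) exploit the difference between $C$ and $K$. Part (c) is of
another nature. It says that $S(x,y)$ may exceed its largest term by a factor
of order $n$, although for $x=y$ the factor is bounded. It also shows that
$I(x)$ cannot be omitted from Theorem~\ref{prefix}. We prove (c) in the
Appendix.

\begin{proof}[Proof of \textup{(a)} and \textup{(b)}]
For a string $u$ of length less than $n$, let $z_u=u10\dots0\in\B^n$. We have
$\sum_u\m(z_u)=O(\m(n))$ and $\sum_u2^{-|u|}=n$. So for some $u$, of length $k$
say, the string $z=z_u$ satisfies
$$
K(z)\ge k+K(n)+\log n-O(1).
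$$
On the other hand, $C(z)\le k+K(n)+O(1)$.

(a) Take $x=0^n$, $y=z$ and $d=\delta(x,\{x,y\})$. Then
$d\le k+K(n)-C(n)+O(1)\le k+O(\log\log n)$, while
$p(y\cnd x)\le S(y)/S(x)=O(2^{-k}/n)$.

(b) Take $x=z$ and $H=\{z_{u'}:|u'|=k\}$. Since $K(H)\le K(n)+\log n+O(1)$, we
have $\delta_K(x,H)\le O(1)$. So $p(y\cnd x)=\Omega(1)$ for all $y\in H$.
Choose $y\in H$ with $K(y\cnd x)\ge k$; then $K(x,y)\ge2k-O(\log n)$. Let
$A\ni x,y$ be any model with $\delta(x,A)\le\log n$. Then
$$
C(A)+\log|A|\le k+O(\log n),\qquad C(A)+2\log|A|\ge2k-O(\log n).
$$
It follows that $C(A)=O(\log n)$, so $K(A)\le C(A)+O(\log\log n)$. As
$K(A)+\log|A|\ge K(x)-O(1)$, we conclude that
$$
\delta(x,A)\ge K(x)-C(x)-O(\log\log n)\ge\log n-O(\log\log n).
$$
This proves (b).
\end{proof}

\section{Sets of restricted type and several examples}\label{sec:restricted}

Now only the models from an enumerable family $\A$ are allowed, and the data is
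a tuple $\vec x=(x_1,\dots,x_l)$ of $n$-bit strings, drawn independently from
one model. We assume that some member of $\A$ contains all $x_i$. Constants may
depend on $\A$. For a tuple $X$ of $n$-bit strings and an integer $e\ge1$ put
$$
\Sigma_e(X)=\sum_{A\in\A,\ X\subset A}\frac{\m(A)}{|A|^e},
$$
and let $M_e(X)$ be the largest term of this sum ($0$ if there are no terms).

\begin{definition}
The \emph{$\A$-probabilistic $d$-neighborhood} of $\vec x$ consists of the
strings $y$ with $\Sigma_l(\vec x,y)\ge2^{-d}\Sigma_l(\vec x)$. The
\emph{$\A$-prefix $d$-neighborhood} of $\vec x$ is the union of those $A\in\A$
containing $\vec x$ for which $K(A)+l\log|A|$ is within $d$ of its minimum over
all such $A$.
\end{definition}

These are the definitions of \cite{M}, with prefix complexity and without the
cutoff. For decidable families, \cite[Theorem~8]{M} gives the accuracy
$O(\log(n+l))$. Here is the sharp form.

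\begin{theorem}\label{restricted}
For every enumerable family $\A$, statements \textup{(a)} and \textup{(b)} hold
for all $\vec x$ and $d$ with $\Delta=2\log(nl)+2\log\log(2l)+O(1)$.

\textup{(a)} The $\A$-prefix $d$-neighborhood of $\vec x$ lies in its
$\A$-probabilistic $(d+\Delta)$-neighborhood.

\textup{(b)} The $\A$-probabilistic $d$-neighborhood of $\vec x$ lies in its
$\A$-prefix $(d+\Delta)$-neighborhood.

\textup{(c)} There are a decidable family $\A$ and a constant $c$ such that,
for all large $n$ and all $l\le2^{n/16}$, both \textup{(a)} and \textup{(b)}
fail for $\Delta=2\log(nl)-c$.
\end{theorem}

The upper bound rests on the next lemma. Its proof refines the random selection
of \cite{VV10,M} so that all thresholds are handled at once. Randomness is
removed by a potential function of the kind used for online set cover
\cite{AAABN}.

\begin{lemma}\label{round}
If $X$ consists of at most $l+1$ strings of length $n$ and $1\le e\le l$, then
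$\Sigma_e(X)\le O\bigl(n^2l^2\log^2(2l)\bigr)\,M_e(X)$.
\end{lemma}

\begin{proof}
We may assume that $l=2^g$ and, repeating strings if needed, that $X$ has
exactly $l+1$ terms. By \eqref{cond} we may replace $\m$ by $\m_n$ in both
$\Sigma_e$ and~$M_e$.

Let $N=cnl$ for a large integer constant $c$, and let
$T=\{1,2^{-1},\dots,2^{-2N}\}$. A \emph{request} is a triple $(X,e,t)$ with
$X\in(\B^n)^{l+1}$, $1\le e\le l$ and $t\in T$. For large $c$ there are at most
$2^N$ requests. Also, every non-zero $\Sigma_e(X)$ is at least $2^{-N}$, since
the first enumerated member of $\A$ containing $X$ has complexity $O(nl)$.

Given $n$ and $K(n)$, we enumerate the values $\m_n(A)$ for $A\in\A$,
$A\subset\B^n$, from below. At step $s$ the value of some $A_s$ grows by a
rational $\epsilon_s>0$, and $\sum_s\epsilon_s\le1$. We reply with a number
$V_s\in T\cup\{0\}$.

Every request has a weight, initially $2^{-N}$. Step $s$ \emph{concerns} the
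request $(X,e,t)$ if $X\subset A_s$ and the number $r=t|A_s|^e$ is at most $1$.
If in this case $V_s\ge r$, the request is \emph{served} and its weight becomes
$0$. If $V_s<r$, its weight is multiplied by $1+\xi_s$, where
$\xi_s=\epsilon_s/(2r)$. Let
$$
\Phi=(\text{total weight of the requests})+\sum_s(V_s-|T|\epsilon_s),
$$
the sum being over the steps made so far. Initially $\Phi\le1$.

Imagine that $V_s$ is random, with $\Pr[V_s\ge v]=\min\{1,\epsilon_s/v\}$ for
$v\in T$. Its expectation is at most $|T|\epsilon_s$. A request concerned by
the step is served with probability at least $\min\{1,\xi_s\}$, because $T$
meets $[r,2r)$. So its expected weight does not grow. Hence some value of $V_s$
having positive probability does not increase $\Phi$. We find such a value by
search and use it.

Thus always $\Phi\le1$. So both the total weight and $\sum_sV_s$ are at most
$|T|+1=2N+2$. Mixing these constructions over $g$ with coefficients
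$(g+1)^{-2}$, we get
\begin{equation}\label{value}
\m_n(A_s)=\Omega\bigl(V_s/(N(g+1)^2)\bigr).
\end{equation}

Suppose that a request $(X,e,t)$ is never served. Then all its $\xi_s$ are less
than $1$, so its weight is at least $2^{-N+\sum\xi_s}$. Therefore
$\sum\xi_s\le N+\log(2N+2)\le2N$. The steps that concern it contribute
$2t\sum\xi_s\le4Nt$ to $\Sigma_e(X)$. The other steps with $X\subset A_s$ have
$|A_s|^{-e}<t$ and contribute at most $t$. So $\Sigma_e(X)\le5Nt$.

If $\Sigma_e(X)>0$, choose $t\in T$ with
$\Sigma_e(X)/(10N)\le t<\Sigma_e(X)/(5N)$. The request $(X,e,t)$ is then served
at some step $s$, so $X\subset A_s$ and $V_s/|A_s|^e\ge t$. Now \eqref{value}
gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{restricted}\textup{(a)} and \textup{(b)}]
If no member of $\A$ contains $\vec x$ and $y$, then $y$ is in no neighborhood.
Otherwise $y$ enters the $\A$-probabilistic hierarchy at
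$d_1=\log(\Sigma_l(\vec x)/\Sigma_l(\vec x,y))$, and the $\A$-prefix hierarchy
at $d_2=\log(M_l(\vec x)/M_l(\vec x,y))+O(1)$. With
$G(X)=\log(\Sigma_l(X)/M_l(X))$ we have
\begin{equation}\label{gap}
d_2-d_1=G(\vec x,y)-G(\vec x)+O(1).
\end{equation}
By Lemma~\ref{round}, both values of $G$ lie between $0$ and
$2\log(nl)+2\log\log(2l)+O(1)$.
\end{proof}

Part (c) is proved in the Appendix.

Consider finally the part of $\Sigma_1(\vec x)$ formed by the models with
$C(A)\le m$, for a decidable $\A$. By \cite[Corollary~5]{M}, it exceeds its
largest term by a factor of at most $2^{O(\log(n+m+l))}$. The open question of
\cite{M} is whether $m$ can be removed from this bound. The answer is yes.

\begin{corollary}
For every $m$, this sum exceeds its largest term by a factor of at most
$2^{O(\log(n+l))}$.
\end{corollary}

\begin{proof}
As above, $M_1(\vec x)\ge2^{-O(nl)}$. So this maximum is attained at a model of
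complexity at most $cnl$ for some constant $c$. If $m\ge cnl$, that model takes
part in the sum, and Lemma~\ref{round} applies. If $m<cnl$, the bound quoted
from \cite{M} is already $2^{O(\log(n+l))}$.
\end{proof}

\section*{Open questions}

Our upper and lower bounds in Section~\ref{sec:main} differ by
$O(\log\log n)$. Does Theorem~\ref{prefix}(b) hold with the error
$\log n+O(1)$? Is the dependence of the error on $d$ necessary when $I(x)$ is
bounded?

\section{Appendix}

To prove Theorem~\ref{lower}(c) we play a game against the enumeration of $\m$;
see \cite{MMSV} for this technique. The strategy passes to subgraphs that
maximize the ratio of the number of edges to a power of the number of vertices.
This device is familiar from extremal graph theory (cf.\ \cite{ES}).

\begin{lemma}\label{game}
Let $n\ge14$, $L=\lfloor(n-8)/6\rfloor$ and $Q=2^{n-2}$. An opponent makes
moves of two kinds. He \emph{announces} non-empty subsets of $\B^n$, of total
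size at most $Q$, and he \emph{marks} strings of $\B^n$, at most $Q/L$ times.
A pair of distinct strings is \emph{alive} as long as neither string is marked
and no announced set contains both.

There is an algorithm that, given $n$ and watching the moves, lists subsets of
$\B^n$ of total size $O(Q)$, so that some pair that stays alive forever lies in
$L$ different listed sets.
\end{lemma}

\begin{proof}
Let $e(A)$ be the current number of alive unordered pairs in $A$, and put
$\phi(A)=e(A)/|A|^{3/2}$. We maintain a chain
$\B^n=A_0\supset A_1\supset\dots\supset A_L$. To \emph{create} $A_{i+1}$, we
choose a non-empty subset of $A_i$ of size at most $|A_i|/2$ with the largest
$\phi$, and list it. At the start we create $A_1,\dots,A_L$ in this order.

A set $A_i$ with $i\ge1$ \emph{expires} when $e(A_i)$ falls below half of its
value at creation. After each move of the opponent we find the least $i$ for
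which $A_i$ has expired, if there is one, and create $A_i,\dots,A_L$ anew.

\emph{The chain contains an alive pair.} We show by induction that a set $A_i$
of the chain that has not expired satisfies
$$
\phi(A_i)\ge2^{n/2-4-3i}\ge1.
$$
At least $2^{n-1}$ strings are unmarked and lie in no announced set. So
$e(A_0)\ge2^{2n-4}$, which is the claim for $i=0$. When $A_{i+1}$ is created,
$A_i$ has not expired. Since $1\le\phi(A_i)\le\sqrt{|A_i|}/2$, the size
$s=|A_i|$ is at least $4$. A random subset of $A_i$ of size
$\lfloor s/2\rfloor$ contains a given pair with probability at least $1/10$.
Hence at creation $\phi(A_{i+1})\ge2^{3/2}\phi(A_i)/10\ge\phi(A_i)/4$. Until
$A_{i+1}$ expires, at most another factor $2$ is lost. This completes the
induction.

The opponent makes finitely many moves, so the chain stabilizes. The final
$A_L$ contains a pair that stays alive, and this pair lies in the different
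sets $A_1,\dots,A_L$.

\emph{Expiration is expensive.} Consider a set $A$ at its creation, and let
$e_0=e(A)$. All its non-empty subsets were candidates, so
\begin{equation}\label{sparse}
e(B)\le e_0\,(|B|/|A|)^{3/2}\qquad\text{for all }B\subset A.
\end{equation}
Let $Z\subset A$ have size $\zeta|A|>0$, and let $e_Z$ be the number of alive
pairs in $A$ that meet $Z$. Add to $Z$ a uniformly random $|Z|$-element subset
of $A$. Each of these $e_Z$ pairs lies in the union with probability at least
$\zeta$. So \eqref{sparse} gives $\zeta e_Z\le e_0(2\zeta)^{3/2}$. In
particular, $e_Z\ge e_0/4$ implies $\zeta\ge1/128$.

Suppose that $A$ expires. During its stay in the chain, either marks or
announcements have killed at least $e_0/4$ of its pairs. In the first case at
least $|A|/128$ marks were made during this stay. In the second case we apply
\eqref{sparse} to the sets $B\cap A$ and get
$$
|A|\le4\sum_B\min\bigl\{|A|,\,|B|^{3/2}|A|^{-1/2}\bigr\},
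$$
where $B$ ranges over the sets announced during this stay.

Accordingly, let each mark pay $128$ to every set of the current chain
$A_1,\dots,A_L$. Let each announced $B$ pay
$4\min\{|A|,|B|^{3/2}|A|^{-1/2}\}$ to every set $A$ of this chain. Then a set
that expires has received at least its size. The marks pay at most $128Q$ in
total. The sizes in the chain at least halve at each step. So the sets with
$|A|\le|B|$ receive at most $8|B|$ from $B$, and the others at most
$4|B|/(1-2^{-1/2})<16|B|$. Thus the expired sets have total size at most
$152Q$.

The sets removed together with an expired $A_i$ have total size less than
$|A_i|$. The final sets $A_1,\dots,A_L$ have total size at most $2^n=4Q$. So
all listed sets have total size at most $308Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}\textup{(c)}]
Given $n$ and an integer $\kappa$, let the opponent enumerate
$\mu(A)=\m(A\cnd n,\kappa)$ from below for the models $A\subset\B^n$. He
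announces $B$ once he sees that $\mu(B)>|B|/Q$. He marks $z$ once he sees that
$\sum_{A\ni z}\mu(A)/|A|>L/Q$. Since $\sum_A\mu(A)\le1$, he obeys the
restrictions of Lemma~\ref{game}. The listed sets are enumerable given $n$ and
$\kappa$, and their total size is $O(Q)$. Hence $\mu(A)=\Omega(|A|/Q)$ for each
of them, with an absolute constant.

Now let $\kappa=K(n)$, let $\{x,y\}$ be the pair given by the lemma, and put
$\theta=\m(n)/Q$. We use \eqref{cond} three times. The pair lies in $L$ listed
sets, so $S(x,y)=\Omega(L\theta)$. (These sets have complexity at most
$n+O(\log n)$, as promised in Remark~\ref{cutoff}.) The string $x$ is never
marked, so $S(x)=O(L\theta)$. Thus $p(y\cnd x)=\Omega(1)$ and
$\m(x)\asymp L\theta$. Finally, no model $B\ni x,y$ is announced, so
$\m(B)/|B|=O(\theta)$ for all of them. Therefore
$\delta_K(x,B)\ge\log L-O(1)=\log n-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{restricted}\textup{(c)}]
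\emph{The family.} Let $n$ be large. Let $r=2^\rho$ be the largest power of two
not exceeding $n/8$, and let $a=2^{\lfloor n/8\rfloor}$. Call the strings of
length $a$ \emph{indices}. A \emph{test} is a tuple $(q,f,q',f',P)$, where
$0\le q,q'<a$, the strings $f,f'$ have length at most $r$, and
$P\subset\B^\rho$. An index \emph{passes} the test if $f$ occurs in it right
after position $q$, and no string $f'w$ with $w\in P$ occurs in it right after
position $q'$. There are at most $2^{5n/8+2}$ tests.

Let $\sigma=2^{\lceil3n/4\rceil}$. Reserve in $\B^n$, in a computable way, the
following distinct strings: two copies of each test (copy $0$ and copy $1$),
two strings $y_0,y_1$, and $\sigma$ padding strings. The members of $\A$ in
$\B^n$ are:
\begin{itemize}
\item for each index $i$, the set $A_i$ made of $y_1$ and both copies of all
tests that $i$ passes, padded to size $\sigma$;
\item the set $A_*$ made of copy $1$ of every test, padded to size $\sigma$;
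\item the set $\B^n$.
\end{itemize}
We always pad with an initial segment of the padding strings, so the family is
decidable. The sets $A_i$ are distinct, since a test can read any single bit.
Put $\mu(i)=\m_n(A_i)$. Then $\sum_i\mu(i)\le1$ and $\mu(i)=\Omega(2^{-a})$.

\emph{A large set of improbable indices.} Let $2^\gamma$ be the largest power
of two not exceeding $l$, and let $R=2^{\gamma+\rho}\asymp nl$. Since
$l\le2^{n/16}$ and $n$ is large, we have $\gamma\le r$ and $R+\log R<a$.

Order the indices by decreasing $\mu$. For $k=1,\dots,R$ let $\mu_k$ be the
value of $\mu$ at rank $R2^{k-1}$. The ranges of ranks $(R2^{k-2},R2^{k-1}]$
are disjoint, so $\sum_kR2^{k-2}\mu_k\le1$. Fix $k$ with
$\mu_k\le4\cdot2^{-k}/R^2$, and let $F$ be the set of the first $R2^{k-1}$
indices.

Some $u\in\B^k$ is a prefix of at most $R/2$ members of $F$. Call a word
$v\in\B^{\gamma+\rho}$ \emph{forbidden} if $uv$ is a prefix of a member of $F$.
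At most half of these $R$ words are forbidden. Let $H$ be the set of indices
that begin with $uv$ for some $v$ that is not forbidden. Then
$|H|\ge2^{a-k-1}$ and $H$ is disjoint from $F$. Hence
\begin{equation}\label{spread}
\sum_{i\in H}\mu(i)=\Omega(2^{-k}),\qquad
\max_{i\in H}\mu(i)\le4\cdot2^{-k}/R^2.
\end{equation}

Membership in $H$ is a conjunction of $2^\gamma$ tests. Indeed, cut $u$ into
$2^\gamma$ pieces of length at most $r$ (empty pieces are allowed), and number
them by the strings $f'\in\B^\gamma$. Test number $f'$ checks that its piece is
in place, and that no forbidden word beginning with $f'$ follows position $k$.
Repeat one of the tests to have exactly $l$ of them. For $b=0,1$ let $\vec x_b$
be the tuple of their copies number $b$.

\emph{The gaps.} By \eqref{cond} we may compute the function $G$ from
\eqref{gap} using $\m_n$. The members of $\A$ that contain $\vec x_0$ are the
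$A_i$ with $i\in H$, and $\B^n$. The same is true for the tuple
$(\vec x_1,y_1)$. The term of $\B^n$ is at most
$$
2^{-nl}\le\sigma^{-l}2^{-2R}\le\sigma^{-l}\cdot4\cdot2^{-k}/R^2.
$$
So by \eqref{spread}, both $G(\vec x_0)$ and $G(\vec x_1,y_1)$ are at least
$2\log R-O(1)$.

On the other hand, $G(\vec x_0,y_0)=0$, since only $\B^n$ contains $y_0$. Also
$G(\vec x_1)=O(1)$, since the whole sum is at most $\sigma^{-l}$ and $A_*$
contributes $\Omega(\sigma^{-l})$. Let $\Delta=2\log(nl)-c$ with a large
constant $c$. By \eqref{gap}, statement (a) fails for $\vec x_0$ and $y_0$, and
statement (b) fails for $\vec x_1$ and $y_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAABN}
N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor.
The online set cover problem.
\emph{SIAM Journal on Computing} 39:2 (2009), 361--370.

\bibitem{AHK}
S. Arora, E. Hazan, S. Kale.
The multiplicative weights update method: a meta-algorithm and applications.
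\emph{Theory of Computing} 8 (2012), 121--164.

\bibitem{E}
S. Epstein. On Kolmogorov structure functions. arXiv:2406.05903.

\bibitem{EL}
S. Epstein, L. A. Levin. Sets have simple members. arXiv:1107.1458.
See also L. A. Levin, Occam bound on lowest complexity of elements,
arXiv:1403.4539.

\bibitem{ES}
P. Erd\H{o}s, M. Simonovits. Some extremal problems in graph theory.
In \emph{Combinatorial Theory and its Applications I}, North-Holland, 1970,
377--390.

\bibitem{GTV}
P. G\'acs, J. Tromp, P. Vit\'anyi. Algorithmic statistics.
\emph{IEEE Transactions on Information Theory} 47:6 (2001), 2443--2463.

\bibitem{LV}
M. Li, P. Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications},
3rd ed. Springer, 2008.

\bibitem{M}
A. Milovanov. Algorithmic statistics, prediction and machine learning.
\emph{STACS 2016}, LIPIcs 47, article 54. Statement numbers refer to
arXiv:1509.05473.

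\bibitem{M20}
A. Milovanov. Predictions and algorithmic statistics for infinite sequences.
arXiv:2005.03467.

\bibitem{MMSV}
An. Muchnik, I. Mezhirov, A. Shen, N. Vereshchagin.
Game interpretation of Kolmogorov complexity. arXiv:1003.4712.

\bibitem{SUV}
A. Shen, V. Uspensky, N. Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}. AMS, 2017.

\bibitem{VS}
N. Vereshchagin, A. Shen. Algorithmic statistics: forty years later.
In \emph{Computability and Complexity}, LNCS 10010, Springer, 2017, 669--737.

\bibitem{VV04}
N. Vereshchagin, P. Vit\'anyi.
Kolmogorov's structure functions and model selection.
\emph{IEEE Transactions on Information Theory} 50:12 (2004), 3265--3290.

\bibitem{VV10}
N. Vereshchagin, P. Vit\'anyi.
Rate distortion and denoising of individual data using Kolmogorov complexity.
\emph{IEEE Transactions on Information Theory} 56:7 (2010), 3438--3454.

\end{thebibliography}
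\end{document}
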